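# Accuracy of the stationary Fokker-Planck approximation in finite populations with comparable selection and mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run behavior of a finite population playing a game with $d$ strategies is often computed from a Fokker-Planck equation. For $d\ge3$, detailed balance typically fails, and competing attractors can make relaxation exponentially slow. We bound the error of the approximation in this situation. We consider the frequency dependent Moran process with population size $N$, selection intensity $w$, and all mutation rates of the same order as $w$, for $(\ln N)^{d+3}/N\le w\le N^{-1/3}$. For every game with at most three strategies, the stationary Fokker-Planck density has relative error $O(Nw^3)$ at all states whose frequencies are bounded away from zero, including exponentially rare ones. The same bound holds in total variation. It extends to every game with four strategies up to a logarithmic factor, and to any number of strategies if the deterministic dynamics is Morse-Smale. For arbitrary games with $d\ge5$, the error vanishes in the smaller range $w\le N^{-(d-2)/(d+2)-\varepsilon}$. The exponent $1/3$ cannot be improved: if $w\to0$ and $Nw^3\to\infty$, there are coordination games, depending on $N$, in which the Moran process and the Fokker-Planck equation concentrate on opposite equilibria.

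## I. Introduction

Selection, mutation and random drift together determine how often each composition of a finite population is seen in the long run. When fitness derives from a game, the standard microscopic model is the frequency dependent Moran process [1,2]. Traulsen, Claussen and Hauert derived a Fokker-Planck equation for it, first for two strategies [3] and then for any number of strategies with mutations [4]. They solved the stationary equation when the probability current vanishes and found good agreement with simulations. They left open the case of a circulating current. This case is the typical one: with three or more types, even constant fitness differences can destroy reversibility [5].

It is not evident that the stationary solution should be accurate. The equation comes from a local expansion. The weights of competing attractors, however, are set by exponentially rare transitions, so small local errors have a very long time to accumulate.

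For bounded $Nw$ the diffusion limit is classical [6], and error bounds are known for neutral models [7]. In the small-noise regime, stationary error bounds in several dimensions have been obtained for chains with a single attracting equilibrium [8,9]. Braverman, Dai and Fang bound relative errors for a one-dimensional queue [10]. For one-dimensional birth-death processes, explicit formulas show that the Fokker-Planck equation misestimates the exponents of rare events [11,12], and this also occurs in games with two strategies [13,14]. Large deviation theory [15] allows several attractors, but does not determine prefactors. General perturbation bounds for Markov chains either lose a factor equal to the number of states [16] or require estimates of hitting probabilities [17].

Here we compare the two stationary distributions without computing either. To our knowledge, this gives the first relative error bound of optimal order that needs neither detailed balance nor any assumption on the attractors. The proof studies the level sets of the ratio of the two distributions. It borrows truncation at levels from Stampacchia [18], weighted decay estimates from Agmon [19], and one-sided bounds on the Hessian of a log density from Li and Yau and from Hamilton [20,21].

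Sections II and III introduce the process and its approximation. The error bound is stated in Sec. IV and proved in Secs. IV and V. Section VI shows that its order is optimal, and Sec. VII treats the local update process. Two analytic lemmas are proved in the appendices.

## II. Moran process with mutations

The vector $x$ of strategy frequencies lies in the simplex $S$, on the lattice $S_N$ of spacing $1/N$. Put $n=d-1$. Derivatives, distances and volumes refer to the coordinates $x_1,\dots,x_n$. For a payoff matrix $m$, the fitness of type $j$ and the mean fitness are
$$\pi_j(x)=1-w+w\,\frac{N(mx)_j-m_{jj}}{N-1},\qquad \bar\pi=\sum_l x_l\pi_l .$$
A parent of type $l$ has offspring of type $j$ with probability $q_{lj}$. In one step, a type $k$ individual is replaced by one of type $j$ with probability [4]
$$T_{kj}(x)=x_k\sum_l x_l\pi_l\,q_{lj}/\bar\pi. \tag{1}$$
Throughout, selection and mutation have the same order: for a fixed $B$,
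$$|m_{jk}|\le B,\qquad q_{lj}=w\mu_{lj},\qquad 1/B\le\mu_{lj}\le B\quad(l\ne j). \tag{2}$$
The mutation rates may depend on the parent. For small $w$ the chain is irreducible, and we denote its stationary distribution by $P$. For neighbors $x$ and $y=x+(e_j-e_k)/N$ we write $T(x,y)=T_{kj}(x)$, and we put
$$\mathcal TU(x)=\sum_yT(x,y)[U(y)-U(x)].$$

Expanding (1) gives, for $k\neq j$,
$$T_{kj}=x_kx_j+O(w),\qquad T_{kj}\ge wx_k/B. \tag{3}$$
The drift $a_j=\sum_k(T_{kj}-T_{jk})$ satisfies
$$a/w=f+O(w+1/N), \tag{4}$$
where $f$ is the vector field of the selection-mutation equation
$$\dot x_j=f_j(x)=x_j[(mx)_j-x\cdot mx]+\sum_{l\ne j}(x_l\mu_{lj}-x_j\mu_{jl}). \tag{5}$$
The error terms in (3) and (4) are uniform on $S$, together with their derivatives of any fixed order.

## III. Fokker-Planck equation

For each direction $v=e_j-e_k$ with $j<k$, put $\alpha_v=T_{kj}-T_{jk}$ and $\beta_v=T_{kj}+T_{jk}$. The drift and diffusion matrix of Ref. [4] are $a=\sum_v\alpha_vv$ and $b=N^{-1}\sum_v\beta_vvv^{\mathsf T}$. The equation reads
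$$\dot\rho=-\nabla\cdot J,\qquad J=\sum_v vJ_v,\qquad J_v=\alpha_v\rho-\frac1{2N}\partial_v(\beta_v\rho). \tag{6}$$

From now on, $\rho$ is a stationary probability density with no current through the boundary. Precisely, $\rho\in H^1(S)$ and $\int_SJ\cdot\nabla\varphi=0$ for all smooth $\varphi$. By (3), $b$ is positive definite on all of $S$, so existence is standard (see, e.g., [22]). We do not assume $J=0$.

We compare $P(x)$ with
$$p(x)=\rho(x)/N^n,$$
and with the mass $\rho_N(x)$ that $\rho$ gives to the cube of side $1/N$ centered at $x$. Write $M=Nw$ and $L=\ln N$. Except in Sec. VI, we assume
$$M\ge L^{d+3},\qquad Nw^3\le1. \tag{7}$$
The second condition is equivalent to $w\le M^{-1/2}$. The population size is always sufficiently large. The letters $c,C$ denote positive constants that do not depend on $N$ or $w$. Finally, $S(\delta)=\{x\in S:\min_kx_k\ge\delta\}$.

**Lemma 1.** *For every $A>0$ there is $\delta>0$ such that $P$ and $\rho$ give mass at most $e^{-AM}$ to $S\setminus S(\delta)$, and $\oint_{\partial S}\rho\le e^{-AM}$. In place of (7), it suffices that $M\ge L$ and that $w$ is small enough, depending on $A$.*

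The length on which $\rho$ varies depends on the position. Let $\ell(x)$ be the largest $\ell\le M^{-1/2}$ such that $|\nabla\ln\rho|\le1/\ell$ within distance $\ell$ of $x$.

**Lemma 2.** *Fix $\delta>0$. For $x\in S(\delta)$ and $\ell=\ell(x)$, the following hold.*

*(i) $|\nabla\ln\rho|\le CM$, and the Hessian satisfies $\nabla^2\ln\rho\ge-CM$. Moreover, $\ell\ge c/M$.*

*(ii) $|\nabla^k\rho(y)|\le C\ell^{-k}\rho(x)$ for $k\le3$ and $|y-x|\le\ell/4$.*

*(iii) If $\ell<M^{-1/2}$, there is a signed coordinate direction $v$ such that $\rho(x+sv)\ge c\rho(x)e^{cs/\ell}$ for $0\le s\le c/(M\ell)$.*

The proofs are in Appendices A and B. Both lemmas are uniform over (2).

## IV. Stationary distribution

We say that (5) has an *energy function* if there are a finite union $R_0$ of points and smooth closed curves, and a $C^2$ function $U_0$ on $S$, such that
$$f\cdot\nabla U_0\le-c\operatorname{dist}(x,R_0)^2,\qquad|\nabla U_0|\le C\operatorname{dist}(x,R_0). \tag{8}$$
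Meyer [23] proved that every Morse-Smale vector field on a closed manifold has such a function, with $R_0$ the union of its rest points and periodic orbits. This applies whenever (5) is Morse-Smale. Indeed, $f$ points inward on $\partial S$, so it extends to a sphere by adding one source.

**Theorem 1.** *Fix $d$, $B$ and $0<\delta_0<1/d$. Assume (2) and (7), and let $N$ be sufficiently large. Then*
$$\max_{x\in S_N\cap S(\delta_0)}\Big|\ln\frac{p(x)}{P(x)}\Big|\le C\Delta,\qquad\sum_{x\in S_N}|P(x)-\rho_N(x)|\le C\Delta,$$
*where*

*(a) $\Delta=Nw^3$ for every game with $d\le3$;*

*(b) $\Delta=Nw^3(Nw)^{(d-4)/2}(\ln N)^{(d+3)/2}$ for every game with $d\ge4$;*

*(c) $\Delta=Nw^3$ for any $d$, if $m$ and $\mu$ are fixed and (5) has an energy function.*

*In (a) and (b), the constant $C$ and the required size of $N$ depend only on $d$, $B$ and $\delta_0$. In (c) they also depend on $m$ and $\mu$.*

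Parts (a) and (b) place no restriction on the number or type of attractors. When $\Delta\to0$, even states of probability $e^{-cNw}$ receive the correct weight, including its prefactor.

The proof bounds the range of $G=\ln(p/P)$. We cut this range into intervals of length of order $w^2$. Their masses decay geometrically away from certain special levels, and we then count those levels.

### A. Lattice currents

Decreasing $\delta_0$ strengthens the claim. By Lemma 1, we may therefore assume that $P$ and $\rho$ give mass at most $e^{-M}$ to $S\setminus S(2\delta_0)$. Lemma 2(i) then gives a constant $C_0$ with
$$p\ge e^{-C_0M}\quad\text{on }K=S_N\cap S(\delta_0).$$
Choose $\delta<\delta_0/4$ such that $\rho$ gives mass at most $e^{-(C_0+1)M}$ to $S\setminus S(4\delta)$, and put $\Lambda=S_N\cap S(\delta)$.

We write $\vartheta$ for any quantity bounded by $N^Ce^{-(C_0+1)M}$. By (7), $\vartheta=o(e^{-C_0M})$. Lemma 2(i) shows that $p\le C$ on $S(\delta/2)$, and that $p\le\vartheta$ on the *shell* $S(\delta/2)\setminus S(3\delta)$.

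For neighbors in $S(\delta/2)$ we have $T(x,y)\ge c$ and $P(y)\ge P(x)T(x,y)$. Thus $P$, like $p$, changes by a bounded factor along an edge, and $G$ changes by at most $C$. Define
$$\kappa(x)=\frac1{M\ell(x)^2},\qquad\eta(x)=\frac{w^2\kappa(x)}N .$$
Then $1\le\kappa\le CM$ and $\eta\le Cw^3$.

**Lemma 3.** *There is an antisymmetric function $E$ on pairs of neighbors in $S(\delta/2)$, with $|E(x,y)|\le Cp(x)\eta(x)$, such that*
$$\sum_y[p(x)T(x,y)-p(y)T(y,x)]=\sum_yE(x,y)\qquad(x\in\Lambda). \tag{9}$$

*Proof.* Let $A_v$ average a function over translations by $sv/N$ with $|s|\le1/2$. For $y=x+v/N$ with midpoint $z$, put
$$j(x,y)=-j(y,x)=N^{-n}\Big(\prod_{v'\ne v}A_{v'}\Big)J_v(z).$$
A centered difference in direction $v$ equals $N^{-1}A_v\partial_v$. Hence
$$\sum_yj(x,y)=N^{-n-1}\Big(\prod_vA_v\Big)(\nabla\cdot J)(x)=0 .$$
Let $E$ be the bracket in (9) minus $j$. Then (9) holds.

For $y=x+v/N$, the bracket multiplied by $N^n$ equals
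$$\tfrac12[(\alpha_v\rho)(x)+(\alpha_v\rho)(y)]-\tfrac12[(\beta_v\rho)(y)-(\beta_v\rho)(x)].$$
Expand this expression and $N^nj$ around $z$, using $\alpha_v=O(w)$ and Lemma 2(ii). Each equals $J_v(z)$ up to
$$C\rho(x)\big[w(N\ell)^{-2}+(N\ell)^{-3}\big].$$
Since $N\ell\ge c/w$, this is at most $C\rho(x)\eta(x)$. The same estimate holds with $y$ as base point. ∎

### B. Level sets

For an edge $e=\{x,y\}$ of $\Lambda$, let $p_e$ and $\eta_e$ be the values at one fixed end point. Let $G_e$ be the closed interval between $G(x)$ and $G(y)$, and $|G_e|$ its length. For an interval $I$, put
$$X(I)=\sum_ep_e\,(|G_e|+\eta_e)\,|G_e\cap I| .$$

**Lemma 4.** *If $|I|\le1$, then*
$$X(I)\le C\sum_{x\in\Lambda:\ \operatorname{dist}(G(x),I)\le Cw^3}p(x)\eta(x)^2+\vartheta .$$

*Proof.* Put $h=e^G$ and $Q(x,y)=P(x)T(x,y)$. Sum (9) over $\Lambda_t=\{x\in\Lambda:G(x)>t\}$. Subtract $e^t$ times the net flow of $Q$ out of $\Lambda_t$, which is zero by stationarity. This gives
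$$\sum_{x\in\Lambda_t,\,y\notin\Lambda_t}\big[(h_x-e^t)Q(x,y)+(e^t-h_y)Q(y,x)\big]=\sum_{x\in\Lambda_t,\,y\notin\Lambda_t}E(x,y).$$
If $y\notin\Lambda$, then $x$ lies in the shell. Since $e^t<h_x$, each such term is $O(p(x))$, and together they contribute $\vartheta$. For the other pairs, both terms on the left are nonnegative, and their sum is at least $cP(x)(h_x-h_y)\ge cp_e|G_e|$. Summing over the edges of $\Lambda$ that cross level $t$, we obtain
$$\sum p_e|G_e|\le C_1\sum p_e\eta_e+\vartheta. \tag{10}$$

Call an edge *slow* if $|G_e|\le2C_1\eta_e$. By (10), the other edges supply at most half of $\sum p_e\eta_e$, up to $\vartheta$. At every level, therefore,
$$\sum p_e(|G_e|+\eta_e)\le C\sum_{\text{slow}}p_e\eta_e+\vartheta .$$
Integrate over $t\in I$. A slow edge contributes at most $Cp_e\eta_e^2$. It contributes only if $G$ is within $Cw^3$ of $I$ at both of its ends. ∎

This argument uses only the balance of flows across a cut, which holds without detailed balance.

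### C. Localization

Call $R\subset S(\delta/2)$ a *gate* if there is a function $U$ on $S(\delta/2)$ with
$$|U|+|\nabla U|\le C,\qquad|\nabla^2U|\le CM,\qquad N^2\mathcal TU\le-1\ \text{ on }\Lambda\setminus R. \tag{11}$$
Informally, a gate is a set that the population cannot avoid for long. It may depend on $N$ and $w$. Let $\mathcal N(r)$ be the number of balls of radius $r$ needed to cover $R$.

**Lemma 5.** *Let $R$ be a gate. There are a constant $\Theta$ and a set $Z\subset\Lambda\cap S(2\delta)$ with $|Z|\le CL^{n/2}\mathcal N(M^{-1/2})$ such that the following holds. Every $z\in Z$ lies within $M^{-1/2}$ of $R$ and satisfies $|\nabla\ln\rho(z)|\le C\sqrt{ML}$. With $\sigma=\Theta w^2$, put*
$$\Psi(t)=dL+\max_{z\in Z}\big[\ln p(z)-|t-G(z)|/\sigma\big].$$
*Then $\ln p_e\le\Psi(t)$ for every edge $e$ of $\Lambda$ with $p_e\ge e^{-C_0M}$ and every $t\in G_e$.*

*Proof.* We choose $\Theta\ge1$ in Step 4. Until then, no constant $C$ depends on it. For $k\in\mathbb Z$, define
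$$I_k=[(k-\tfrac12)\sigma,(k+\tfrac12)\sigma),\qquad Y_k=\sum_{x\in\Lambda:\,G(x)\in I_k}p\kappa^2,\qquad\bar Y_k=Y_{k-1}+Y_k+Y_{k+1}.$$
Take a smooth function $0\le\chi\le1$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Fix $k$, and put
$$\psi=\chi(G/\sigma-k),\qquad\langle F\rangle=\sum_{x\in\Lambda}p\psi^2F,\qquad\mathcal E=N^2\sum_{e=\{x,y\}}p_e(\psi_x-\psi_y)^2 .$$
Let $I=[(k-1)\sigma,(k+1)\sigma]$. We have $|\psi_x-\psi_y|\le C|G_e\cap I|/\sigma$ and $w^3=o(\sigma)$. Lemma 4 therefore gives
$$\mathcal E\le CN^2\sigma^{-2}X(I)\le C\Theta^{-2}\bar Y_k+\vartheta. \tag{12}$$

*Step 1: the measure $p\psi^2$ is almost stationary.* Write $p\psi^2=P\,\Phi(h)$, where $\Phi(h)=h\chi^2(\sigma^{-1}\ln h-k)$. As a function of $\ln h$, the derivative $\Phi'$ is supported in $I$. It is bounded by $C/\sigma$ and has Lipschitz constant $C/\sigma^2$. All boundary terms below come from the shell and are included in $\vartheta$.

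Stationarity, $\sum_yQ(x,y)=\sum_yQ(y,x)$, gives
$$\langle\mathcal TU\rangle=\sum_{x\in\Lambda}U_x\sum_yQ(y,x)[\Phi(h_y)-\Phi(h_x)]+\vartheta .$$
Replace the bracket by $\Phi'(h_x)(h_y-h_x)$. The error in each bracket is at most $Ch_x|G_e||G_e\cap I|/\sigma^2$. The total error is thus at most $C\sigma^{-2}X(I)+\vartheta$.

By stationarity and (9), $\sum_yQ(y,x)(h_y-h_x)=-\sum_yE(x,y)$. Since $E$ is antisymmetric, what remains is
$$\tfrac12\sum_{x,y\in\Lambda}E(x,y)\big\{U_y[\Phi'(h_y)-\Phi'(h_x)]+(U_y-U_x)\Phi'(h_x)\big\}+\vartheta .$$
The first part is bounded by $C\sigma^{-2}X(I)$. The second is bounded by
$$\frac C{N\sigma}\sum_{G(x)\in I}p\eta\le\frac{C\bar Y_k}{\Theta N^2}.$$
With (12), we obtain $|\langle N^2\mathcal TU\rangle|\le C\Theta^{-1}\bar Y_k+\vartheta$.

Taylor expansion and (11) give $N^2\mathcal TU\le CM$ on all of $\Lambda$. Thus $1\le-N^2\mathcal TU+CM\mathbf 1_R$, and
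$$\langle1\rangle\le CM\langle\mathbf 1_R\rangle+C\Theta^{-1}\bar Y_k+\vartheta. \tag{13}$$

*Step 2: steep regions carry little mass.* We claim that, for $\bar\kappa=1,2,4,\dots$,
$$\langle\mathbf 1_{\bar\kappa<\kappa\le2\bar\kappa}\rangle\le Ce^{-c\bar\kappa}\langle1\rangle+\frac{C\mathcal E}{M\bar\kappa}+\vartheta. \tag{14}$$
Only $\bar\kappa\le CM$ occurs. Put $\lambda=N(M\bar\kappa)^{-1/2}\ge c/w$. Sites in the shell contribute $\vartheta$. For any other site $x$ in this class, Lemma 2(iii) gives a lattice ray $x_i=x+iv/N$ in $\Lambda$ with
$$p(x_i)\ge cp(x)e^{ci/\lambda},\qquad0\le i\le i_*=\lfloor c\lambda\bar\kappa\rfloor .$$
Telescope $\psi$ along the ray, and apply the Cauchy-Schwarz inequality with weights $e^{ci/(2\lambda)}$. After decreasing $c$, this yields
$$p(x)\psi(x)^2\le Ce^{-c\bar\kappa}p(x_{i_*})\psi(x_{i_*})^2+C\lambda\sum_{i<i_*}e^{-ci/\lambda}p(x_i)[\psi(x_{i+1})-\psi(x_i)]^2 .$$
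For fixed $v$ and $i$, the map $x\mapsto x_i$ is injective. Summing over $x$, the last term gives at most $C\lambda^2\mathcal E/N^2$. This proves (14).

Multiply (14) by $4\bar\kappa^2$, sum over $\bar\kappa\le CM$, and add the sites with $\kappa=1$. We get
$$Y_k\le\langle\kappa^2\rangle\le C\langle1\rangle+C\mathcal E+\vartheta. \tag{15}$$
Multiplying instead by $M$ gives, for a large constant $C_2$,
$$M\langle\mathbf 1_{\kappa>C_2L}\rangle\le N^{-1}\langle1\rangle+C\mathcal E+\vartheta. \tag{16}$$

*Step 3: the rest of the gate.* Tile the lattice by equal cubes whose diameter lies between $c(ML)^{-1/2}$ and $(C_2ML)^{-1/2}$. Keep the cubes that contain a site $x\in R\cap S(3\delta)$ with $\kappa(x)\le C_2L$. Such a cube lies within $\ell(x)$ of $x$. On it, $p$ varies by a bounded factor and $|\nabla\ln\rho|\le C\sqrt{ML}$.

In each kept cube, choose a site $z$ where $G$ takes a median value. These sites form $Z$, which has the stated size and location.

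If $|G(z)-k\sigma|\ge\sigma$, then $\psi$ vanishes on at least half of the cube. The discrete Poincaré inequality then bounds $M\sum p\psi^2$ over this cube by $C$ times the cube's share of $\mathcal E$. The other kept cubes together contain at most $CN^n$ sites. Insert these bounds and (16) into (13), absorb the term $CN^{-1}\langle1\rangle$, and use (15) and (12). The result is
$$Y_k\le CMN^n\max_{z\in Z:\,|G(z)-k\sigma|<\sigma}p(z)+C_3\Theta^{-1}\bar Y_k+\vartheta, \tag{17}$$
where an empty maximum is zero.

*Step 4: geometric decay.* Choose $\Theta\ge14C_3$. Put $Y^*=\max_je^{-|j-k|}Y_j$, so that $e^{-|j-k|}\bar Y_j\le7Y^*$ for all $j$. Apply (17) at a maximizing $j$ and absorb $Y^*/2$. This gives
$$\bar Y_k\le7Y^*\le CMN^n\max_{z\in Z}p(z)e^{-|G(z)/\sigma-k|}+\vartheta. \tag{18}$$

Now let $t\in G_e\cap I_k$. If $G$ lies in $I_k$ at an end of $e$, then $p_e\le CY_k$. Otherwise $G_e\supset I_k$, so $p_e\sigma^2\le X(I)$ and (12) applies. In both cases $p_e\le C\bar Y_k+\vartheta$. For $p_e\ge e^{-C_0M}$, the terms $\vartheta$ can be absorbed. Since $MN^n=o(N^d)$, (18) proves the lemma. ∎

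### D. Counting peaks

**Lemma 6.** *For every gate, both quantities in Theorem 1 are at most*
$$Cw^2\Big[M+L^{n/2+1}\mathcal N(M^{-1/2})+\sum_HH\,\mathcal N\big(\sqrt{H/M}\big)\Big], \tag{19}$$
*where $H$ runs over the powers of two between $1$ and $CM$.*

*Proof.* The graph $K$ is connected. Hence every $t$ in $I_*=[\min_KG,\max_KG]$ lies in $G_e$ for some edge of $K$. By Lemma 5, $-C_0M\le\Psi\le CM$ on $I_*$.

The function $\Psi$ is piecewise linear with slopes $\pm1/\sigma$, so its total variation on $I_*$ is $|I_*|/\sigma$. This is at most $CM$ plus twice the total height of its maximal rising pieces. Each height is at most $CM$. Each rising piece, except possibly the last, ends at a peak $t=G(z)$ with $z\in Z$ and $\Psi(t)=dL+\ln p(z)$. Among these pieces, those lower than $4dL$ contribute at most $4dL|Z|$.

Consider two of these pieces with heights in $[H,2H)$, where $H\ge2dL$. Let $z$ belong to the left one and $z'$ to the right one. Let $t_0$ be the left end of the right piece. Then
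$$G(z)\le t_0<G(z'),\qquad\ln p(z')\ge\Psi(t_0)+H-dL .$$
Suppose that $|z-z'|\le r=c\sqrt{H/M}$, with $c$ small. Join the two sites by a lattice path within distance $r$ of $z'$. This path lies in $\Lambda$. Along it, Lemma 2(i) gives
$$\ln p\ge\ln p(z')-C\sqrt{ML}\,r-CMr^2\ge\ln p(z')-H/4>\Psi(t_0)\ge-C_0M .$$
But some edge of the path has $t_0\in G_e$, which contradicts Lemma 5.

The sites belonging to such pieces are therefore $r$-separated. They lie within $M^{-1/2}$ of $R$, so there are at most $C\mathcal N(\sqrt{H/M})$ of them. This bounds $|I_*|$ by (19).

It remains to locate $I_*$. By Lemma 2 and the midpoint rule, $\rho_N=p\,[1+O(w^2)]$ on $K$. The cubes centered at sites of $K$ cover $S(2\delta_0)$, and $e^{-M}\le w^2$. Thus $\sum_Kp$ and $\sum_KP$ both equal $1+O(w^2)$. The logarithm of their ratio lies in $I_*$, so $|G|\le|I_*|+Cw^2$ on $K$. The bound on $\sum|P-\rho_N|$ follows, because both measures have mass at most $e^{-M}$ outside $K$. ∎

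## V. Selection-mutation equation

To finish the proof of Theorem 1, we construct small gates from the deterministic equation (5). Suppose that a gate satisfies
$$\mathcal N(r)\le Cr^{-D}(1+|\ln r|)\qquad\text{for }M^{-1/2}\le r\le C. \tag{20}$$
If $D=1$, the bracket in (19) is at most $C(M+L^{(d+3)/2}M^{1/2})$, which is $O(M)$ by (7). If $D\ge2$, it is at most $CM^{D/2}L^{(d+3)/2}$. It therefore suffices to find gates with $D=1$ in case (c) and for $d=2$, and with $D=d-2$ for all games with $d\ge3$.

For a fixed $C^2$ function $u$, (4) and (7) give
$$N^2\mathcal Tu=Mf\cdot\nabla u+O\big(M^{1/2}|\nabla u|+1\big). \tag{21}$$

In case (c), take $U=U_0$. By (8) and (21), $N^2\mathcal TU_0\le-1$ outside a $CM^{-1/2}$-neighborhood of $R_0$. This neighborhood is a gate with $D=1$. For $d=2$, take $R=S(\delta/2)$ and $U=0$.

For a general game with $d\ge3$, we use the surface on which the ratio $x_1/x_2$ is momentarily constant. Put $u=\ln(x_1/x_2)$ and
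$$g=f\cdot\nabla u=(mx)_1-(mx)_2+\frac{\sum_{l\ne1}x_l\mu_{l1}}{x_1}-\frac{\sum_{l\ne2}x_l\mu_{l2}}{x_2}+\text{const}.$$
Let $s=C_4M^{-1/2}$, and let $\chi_1$ be smooth and equal to the sign function outside $[-1,1]$. The function $U=-s\,u\,\chi_1(g/s)$ obeys the size and derivative bounds in (11). Where $|g|>2s$, (21) gives
$$N^2\mathcal TU\le-s\,(2Ms-CM^{1/2})\le-1,$$
provided $C_4$ is large. Thus $R=\{x\in S(\delta/2):|g|\le2s\}$ is a gate.

For small $r\ge M^{-1/2}$, the $r$-neighborhood of $R$ lies in $\{x\in S(\delta/4):|g|\le Cr\}$. Hence (20) with $D=n-1=d-2$ follows from
$$\operatorname{vol}\{x\in S(\delta/4):|g|\le r\}\le Cr(1+|\ln r|). \tag{22}$$

To prove (22), fix $x_3,\dots,x_n$ and work in the resulting convex planar slice. Recall that $x_d=1-\sum_{j<d}x_j$. Up to a constant, the first fraction in $g$ equals $A(x_2)/x_1$, where $A\ge1/B$ is affine. The second fraction has the analogous form, and the payoff terms are affine. Writing partial derivatives as subscripts, we find for every game
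$$g_{11}\ge2/B,\qquad g_{22}\le-2/B .$$
The Jacobian of $(g_1,-g_2)$ thus has a uniformly positive definite symmetric part. Consequently, the set $\{|g_1|+|g_2|\le\lambda\}$ has diameter at most $C\lambda$. For $\lambda=\sqrt r$, its area is at most $Cr$.

Now consider the set where $\lambda/2<|g_1|+|g_2|\le\lambda$. At each of its points, $|g_1|\ge\lambda/4$ or $|g_2|\ge\lambda/4$. On a line parallel to the $x_1$ axis, $g$ is convex. The points of this line with $|g_1|\ge\lambda/4$ and $|g|\le r$ therefore have total length at most $16r/\lambda$. The relevant lines fill a strip of width $C\lambda$. The same argument applies to $g_2$, so the total area is at most $Cr$.

Summing over dyadic $\lambda$ between $\sqrt r$ and $C$, and integrating over the slices, gives (22). This completes the proof of Theorem 1. ∎

## VI. Coordination games

The order $Nw^3$ is attained, and the error can decide which equilibrium prevails. The mechanism is the known one-dimensional discrepancy [11,12]. We need a game in which it does not cancel between the two basins.

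**Theorem 2.** *For every $d\ge2$ there are $B$ and $\gamma>0$ with the following property. Let $N\to\infty$ and $w\to0$, with $Nw\ge(\ln N)^{d+3}$. Then there are games satisfying (2), depending on $N$, for which the log odds of the event $x_1>1/2$ are*
$$\gamma Nw^3\ \text{ under }P,\qquad-[\gamma+o(1)]Nw^3\ \text{ under }\rho .$$
*In particular, the two probabilities differ by at least $c\min(1,Nw^3)$. If $Nw^3\to\infty$, they tend to $1$ and $0$, respectively.*

*Proof.* Let strategies $2,\dots,d$ be copies of one strategy. Take $m_{11}=s(1-\xi)$, take $m_{jk}=s\xi$ for $j,k\ge2$, and set the other payoffs to zero. Take $\mu_{j1}=2$ and $\mu_{1j}=1/n$ for $j\ge2$, and set the other $\mu_{lj}$ to one. With $x=x_1$,
$$f_1=x(1-x)\,\omega(x),\qquad\omega(x)=s(x-\xi)+\frac2x-\frac1{1-x}.$$

For large $s$ and $\xi\in[\frac13,\frac23]$, the function $\omega$ has three simple zeros. The outer ones, $x_-$ and $x_+$, are stable, and $x_-$ and $1-x_+$ are of order $1/s$. Put $\Omega_k(\xi)=\int_{x_-}^{x_+}\omega^k\,dx$. Then
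$$\Omega_1(\xi)=s(\tfrac12-\xi)+\ln s+O(1),$$
and $\Omega_1$ is strictly decreasing. At its zero $\xi_0$ we have $s(\frac12-\xi_0)=-\ln s+O(1)$. Expanding the cube gives
$$\Omega_3(\xi_0)=\tfrac14s^3(\tfrac12-\xi_0)+\tfrac34s^2\ln s+O(s^2)=\tfrac12s^2\ln s+O(s^2).$$

Fix $s$ so large that $\Omega_3(\xi_0)>0$. Restrict $\xi$ to a small neighborhood of $\xi_0$, in which $|\Omega_1|<1/2$ and $\int^x\omega$ has its unique maximum on each side of $1/2$ at $x_-$ and $x_+$. By Lemma 1, both distributions of $x$ have mass at most $e^{-M}$ outside a fixed interval $[\delta,1-\delta]$ with $x_\pm$ in its interior. We work on this interval.

The quantities $\alpha=a_1$ and $\beta=Nb_{11}$ depend only on $x$. Their ratio is $r=\alpha/\beta=\frac w2[\omega+o(1)]$. In the Moran process, $x$ is a birth-death chain with step probabilities $(\beta\pm\alpha)/2$. Its stationary law $P_1$ obeys
$$\frac{(\beta P_1)(x+1/N)}{(\beta P_1)(x)}=\frac{1+r(x)}{1-r(x+1/N)} .$$
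Take logarithms and sum by the trapezoidal rule. The end corrections are $\pm\frac12\ln(1-r^2)$, so
$$\ln(\beta P_1)=\text{const}+N\int^x\ln\frac{1+r}{1-r}+O(w^2).$$

For the marginal $\rho_1$ of $\rho$, apply Eq. (A1) to test functions of $x$ alone. It shows that $(\beta\rho_1)'-2N\alpha\rho_1$ has total variation at most $C\oint\rho$ as a measure. By Lemma 1, this is $O(e^{-AM})$ for every fixed $A$. The integrating factor of this linear equation lies between $e^{-CM}$ and $e^{CM}$, and $\rho_1$ has mass at least $1/2$ on the interval. Taking $A$ large gives
$$\ln(\beta\rho_1)=\text{const}+2N\int^xr+O(w^2).$$
Since $\ln\frac{1+r}{1-r}=2r+\frac23r^3+O(r^5)$ and $w^2=o(Nw^3)$, we conclude that
$$\ln\frac{P_1}{\rho_1}=\text{const}+\frac{Nw^3}{12}\Big[\int^x\omega^3+o(1)\Big]. \tag{23}$$

Both laws have the form $\text{const}\cdot\exp[M\int^x\omega+o(M)]$. Conditionally on either side of $1/2$, they give mass at most $e^{-cM}$ to the complement of any fixed neighborhood of $x_\pm$. Replacing integrals by lattice sums costs a relative error $O(w^2)$. Both errors are $o(Nw^3)$. Hence the log odds satisfy, uniformly in $\xi$,
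$$\mathcal O_P=M[\Omega_1(\xi)+o(1)],\qquad\mathcal O_P-\mathcal O_\rho=\frac{Nw^3}{12}[\Omega_3(\xi)+o(1)]. \tag{24}$$

Put $\gamma=\Omega_3(\xi_0)/24$. The function $\mathcal O_P$ is continuous in $\xi$, and $Nw^3=o(M)$. The intermediate value theorem therefore gives $\xi_N\to\xi_0$ with $\mathcal O_P=\gamma Nw^3$. The second relation in (24) finishes the proof. ∎

For $d\le3$, the worst-case total variation error over (2) is thus of exact order $Nw^3$ in the range (7), once $B$ is large enough. For $d=4$, the two bounds agree up to a logarithmic factor. Equation (24) also shows that the single game with $\xi=\xi_0$ already has relative error at least $cNw^3$.

## VII. Local update process

Reference [4] also considers pairwise comparison with spontaneous mutations, following Helbing [24]. If the normalizing constant is absorbed into the payoffs, the transition probabilities are
$$T_{kj}=\tfrac12x_kx_j(1+\pi_j-\pi_k)+x_kq_{kj}\qquad(k\neq j).$$
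Under (2), they satisfy (3) with $x_kx_j/2$ in place of $x_kx_j$, and (4) with the same $f$. The proof of Theorem 1 uses no other property of the update rule, so the theorem holds for this process as well. Theorem 2 also holds. In its proof, $r=w[\omega+o(1)]$, and the factor $1/12$ becomes $2/3$.

## VIII. Discussion

When selection and mutation are comparable, the stationary Fokker-Planck description remains accurate far beyond the classical scale $w\sim1/N$. For up to four strategies, its range of uniform validity ends at $w\sim N^{-1/3}$, up to logarithms when $d=4$. Circulating currents and exponentially slow switching between attractors do not shorten this range. The same error bound holds for any number of strategies when the deterministic dynamics is Morse-Smale.

Several questions remain open. For general games with $d\ge5$, we do not know whether the extra power of $Nw$ in Theorem 1(b) is necessary. It enters because the proof allows for many shallow traps, each with its own error. The pointwise bound excludes states in which some strategy is rare. Finally, (2) and (7) keep the mutation rates comparable to $w$ and above the critical value $1/(N+d)$ of Ref. [4]. Mutation rates much smaller than $w$ would require a separate analysis of the boundary of the simplex.

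## Appendix A: Mass near the boundary

We prove Lemma 1. Put $\mathcal L=a\cdot\nabla+\frac12b:\nabla^2$, and let $\nu$ be the outer normal of $S$. Integrating the weak form of (6) by parts gives
$$\int_S\rho\,\mathcal L\varphi=\frac1{2N}\oint_{\partial S}\rho\sum_v\beta_v\,(v\cdot\nu)\,\partial_v\varphi. \tag{A1}$$

By (4), there is $s_0>0$ such that $a_k\ge cw$ whenever $x_k\le s_0$. By (3), the probability of changing $x_k$ in one step is at most $C(x_k+w)$. For a constant $0<\lambda\le1$, define
$$\zeta(s)=(s+\delta)^{-\lambda M},\qquad W=\sum_k\zeta(x_k).$$
For $w\le\delta$, the derivative $\zeta''$ changes by a bounded factor over one lattice step. Hence both $N\mathcal T\zeta(x_k)$ and $\mathcal L\zeta(x_k)$ are at most
$$\frac{\lambda M\zeta(x_k)}{x_k+\delta}\,(-a_k+C\lambda w),$$
with $C$ independent of $\delta$. Fix $\lambda$ small, and treat $x_k\le s_0$ and $x_k>s_0$ separately. This gives
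$$N\mathcal TW,\ \mathcal LW\ \le\ Mw\,(-cW+Cs_0^{-\lambda M}). \tag{A2}$$

The mean of $\mathcal TW$ under $P$ is zero. For $\rho$, take $\varphi=W$ in (A1). On the face $x_j=0$, only the directions $v=\pm(e_j-e_k)$ contribute. Each contributes $\beta_v|v\cdot\nu|[\zeta'(x_k)-\zeta'(0)]$, which is nonnegative by convexity. For an index with $x_k\ge1/d$, it is at least $cw\delta^{-\lambda M}$.

By (A2), the mean of $W$ is therefore at most $Cs_0^{-\lambda M}$ under both measures, and
$$\oint\rho\le CN^2(\delta/s_0)^{\lambda M}.$$
Outside $S(\delta)$ we have $W\ge(2\delta)^{-\lambda M}$. Since $N\le e^M$, a small enough $\delta$ gives all three bounds. ∎

## Appendix B: Regularity of the stationary density

We prove Lemma 2, working on a fixed compact set in the interior of $S$ that contains a neighborhood of $S(\delta)$. Put $\mathsf D=Nb/2$, which is uniformly positive definite there. The stationary equation is
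$$M^{-1}\mathsf D:\nabla^2\rho-F\cdot\nabla\rho+\hat c\rho=0, \tag{B1}$$
where $F=a/w-2M^{-1}\nabla\cdot\mathsf D$. All coefficients and their derivatives are bounded. By (4) and (7), $F=f+O(M^{-1/2})$, also after differentiation.

*Part (i).* In the variable $Mx$, Eq. (B1) is uniformly elliptic with bounded smooth coefficients. The Harnack inequality and interior Schauder estimates [25] give $\rho>0$ and $|\nabla^k\rho|\le CM^k\rho$. This proves the gradient bound, and hence $\ell\ge c/M$.

For the Hessian we use Bernstein's method. The function $V=-M^{-1}\ln\rho$ satisfies $|\nabla V|\le C$, $|\nabla^2V|\le CM$, and
$$M^{-1}\mathsf D:\nabla^2V=\mathsf D(\nabla V,\nabla V)+F\cdot\nabla V+\hat c/M. \tag{B2}$$
Let $0\le\chi\le1$ be a smooth cutoff, equal to one on $S(\delta)$, and put $W(x,e)=\nabla^2V(x)(e,e)$. Consider a positive maximum of $\chi^2W/|e|^2$, normalized by $|e|=1$. At this point put $\lambda=V_{ee}$, where subscripts denote derivatives along $e$. Then $\nabla V_e=\lambda e$ and $|\nabla V_{ee}|\le C\lambda/\chi$.

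Differentiate (B2) twice along $e$. The right side is at least $c\lambda^2-C\lambda/\chi-C$. The left side is
$$M^{-1}\big[\mathsf D:\nabla^2V_{ee}+2\mathsf D_e:\nabla^2V_e\big]+O(1).$$
Write $\mathsf D=\sum_v\tau_v\tau_v^{\mathsf T}$ with $\tau_v=\sqrt{\beta_v/2}\,v$. Up to $O(M)$, the bracket equals
$$\sum_v\frac{d^2}{dt^2}\Big|_{t=0}W(x+t\tau_v,\ e+t\,\partial_e\tau_v).$$
At the maximum, a constant multiple of $|e|^2/\chi^2$ touches $W$ from above. This sum is therefore at most $C\lambda/\chi^2$. We obtain $\lambda^2\le C\lambda/\chi^2+C$, so $\chi^2\lambda\le C$. Thus $\nabla^2V\le C$ on $S(\delta)$.

*Part (ii).* By (B1) and (i),
$$f\cdot\nabla\ln\rho\ge\frac cM|\nabla\ln\rho|^2-\frac C{\sqrt M}|\nabla\ln\rho|-C\ge-C. \tag{B3}$$
Let $y(t)$ be the orbit of (5) with $y(0)=x$. For a small constant $t_0$, define
$$u(t,z)=\rho\big(y(M\ell^2t)+\ell z\big),\qquad-t_0\le t\le0,\quad|z|\le\tfrac12 .$$
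In time $M\ell^2|t|\le t_0$, the flow carries the argument of $\rho$ to within $\ell$ of $x$. There $\rho\le C\rho(x)$, by the definition of $\ell$. By (B3), $u\le C\rho(x)$.

The function $u$ solves
$$\partial_tu=\mathsf D:\nabla_z^2u+M\ell\,[f(y)-F(y+\ell z)]\cdot\nabla_zu+M\ell^2\hat c\,u .$$
Since $M\ell^2\le1$ and $F=f+O(M^{-1/2})$, these coefficients and their derivatives are bounded. Interior parabolic Schauder estimates [26] give $|\nabla_z^ku(0,z)|\le C\rho(x)$ for $|z|\le1/4$. This is (ii).

*Part (iii).* If $\ell<M^{-1/2}$, there is a point $x'$ within $\ell$ of $x$ where $|\nabla\ln\rho|=1/\ell$. Choose a signed coordinate direction $v$ with $v\cdot\nabla\ln\rho(x')\ge c_1/\ell$. Expanding around $x'$ and using (i), we find
$$\ln\rho(x+sv)\ge\ln\rho(x)-C+c_1s/\ell-CMs^2 .$$
Let $s\le c/(M\ell)$ with $c$ small. The segment then stays in the region where (i) holds, and the last term is at most half of the preceding one. ∎
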